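# Average Play in Unstable Monocyclic Games: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benaïm, Hofbauer and Hopkins study monocyclic games with a fully mixed equilibrium of negative payoff. They show that, from almost every initial belief, long run average play under weighted fictitious play is close to the time average of a Shapley polygon (the TASP) when forgetting and noise are small. We give a short, self-contained proof. The lengths of successive runs of play obey a scalar recurrence with positive coefficients, and repeated averaging in this recurrence produces the polygon. Discrete time is handled by cutting play into blocks. No fixed point theorem, projective metric, attractor theory or invariant measure is needed. We also prove directly their companion result on randomly sampled play, for positive definite games with a unique, fully mixed equilibrium and a polygon that attracts all orbits starting elsewhere.

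*Journal of Economic Literature* classification numbers: C72, C73, D83.

Keywords: Learning, Fictitious Play, Best Response Dynamics, Shapley Polygon, TASP.

## 1 Introduction

When learning cycles instead of settling at an equilibrium, one can still ask how often each strategy is used. Benaïm, Hofbauer and Hopkins (2005), henceforth BHH, answer this for players who discount old observations. In monocyclic games with a fully mixed equilibrium of negative payoff, almost all orbits of the best response dynamics approach one polygon. With little forgetting and little noise, average play is then close to the time average along that polygon. This is their main theorem, made up of their Propositions 1, 4 and 5 and Corollary 1.

The original proof, the only one of the whole theorem known to us, has two stages. The first obtains the polygon from Brouwer's theorem and shows that a return map contracts the projective metric, extending Gaunersdorfer and Hofbauer (1995). The second appeals to the persistence of attractors under discretisation of a differential inclusion, and to the invariant measures of Miller and Akin (1999).

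We replace each stage by one observation. First, run lengths satisfy a recurrence for which the ratio of any two positive solutions is a weighted average of its own past values. That ratio therefore converges. Second, a discrete orbit can be cut into blocks of bounded length, each with nearly the right average. The deepest tool is the Arzelà–Ascoli theorem, and exact and perturbed best responses are treated together.

Several ingredients are old. Shapley (1964) proved non-convergence by comparing run lengths. Rosenmüller (1971) and Krishna and Sjöström (1998) analysed cyclic play through linear maps between rounds. Biggar and Papadimitriou (2026) develop that approach into a spectral test for whether a cycle attracts an open set of initial conditions in continuous time. Our first step, on the order of play and the constancy of the best payoff, is that of BHH. The averaging estimate is Markov's classical argument for positive matrices. Compactness of approximate solutions is standard in stochastic approximation (Benaïm, Hofbauer and Sorin (2005), Roth and Sandholm (2013)). Our contribution is to show that these elementary devices suffice.

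## 2 An Overview: Run Lengths and the Shapley Triangle

Consider the unstable Rock-Scissors-Paper game used by BHH,

$$A=\begin{pmatrix}0&-3&1\\ 1&0&-2\\ -3&1&0\end{pmatrix}.$$

Keep track of accumulated payoffs, as in classical fictitious play. The strategy in use earns nothing against itself, so the highest accumulated payoff never changes. A strategy comes back into use exactly when it has recovered its losses.

Strategy 2 loses at rate 2 while 3 is played, and gains at rate 1 while 1 is played. Hence a run of 1 is twice as long as the run before it. For runs of 2 and 3 the factor is three. Run lengths are thus proportional to $1,3,9,18,54,162,\dots$

The limiting beliefs at the switches are proportional to the last three runs: $(1,3,9)$, $(18,3,9)$, $(18,54,9)$, and then $(18,54,162)$, which closes the triangle. The totals are $13,30,81,234$. Time in the best response dynamics is the logarithm of accumulated experience, so the TASP is

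$$\frac{1}{\log 18}\Big(\log\frac{30}{13},\ \log\frac{81}{30},\ \log\frac{234}{81}\Big)\approx(0.29,\,0.34,\,0.37).$$

With $N$ strategies, the only change is that each run length is a positive combination of the previous $N-2$.

## 3 The Model

A single population plays a symmetric game with $N\times N$ payoff matrix $A=(a_{ij})$. Let $S$ be the simplex of mixed strategies, with vertices $e_i$, and read strategy indices modulo $N$. Put

$$V(x)=\max_i(Ax)_i,\qquad \ell(q,x)=V(x)-q\cdot Ax\ge0 .$$

Thus $\ell$ is the loss from playing $q$ against $x$, and $b(x)=\{q\in S:\ell(q,x)=0\}$ is the set of best responses.

The perturbed best response $p(x)$ maximises $\pi(p,x)=p\cdot Ax+\lambda v(p)$ over $\operatorname{int}S$, where $\lambda=1/\beta>0$. Here $v$ is a $C^2$ function with negative definite Hessian whose gradient blows up at the boundary. Derivatives are taken along $S$. By the implicit function theorem, $p$ is $C^1$. Taking $v$ to be entropy gives the logit rule.

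**Lemma 1** *As $\beta\to\infty$, $\pi(p(x),x)\to V(x)$ and $\ell(p(x),x)\to0$, uniformly on $S$.*

**Proof:** Being concave, $v$ is bounded above. Comparing $p(x)$ with fixed interior points arbitrarily near the vertices gives the first inequality in
$$V(x)-o(1)\le\pi(p(x),x)\le p(x)\cdot Ax+\lambda\sup v\le V(x)+o(1).\qquad∎$$

With forgetting factor $\delta\in(0,1)$ and $\gamma=1-\delta$, beliefs respond to observed play $q_t\in S$ by

$$x_{t+1}=x_t+\gamma(q_t-x_t),\qquad t=0,1,\dots\tag{1}$$

Under weighted fictitious play, $q_t\in b(x_t)$. In the large population model of weighted stochastic fictitious play, $q_t=p(x_t)$. In the stochastic model, $q_t=e_i$ with probability $p_i(x_t)$. The averages of play and of beliefs, $w_t=\frac1t\sum_{s<t}q_s$ and $\hat w_t=\frac1t\sum_{s<t}x_s$, always satisfy

$$w_t-\hat w_t=\frac{x_t-x_0}{\gamma t}.\tag{2}$$

The best response dynamics are

$$\dot x\in b(x)-x.\tag{3}$$

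Solutions are Lipschitz paths satisfying (3) almost everywhere, and $q=x+\dot x$ is the play along them. A *Shapley polygon* is a polygon that is a closed orbit of (3), with a single best response in the interior of each edge. Its *TASP* $\tilde x$ is the average of $q$ over one period.

## 4 Results in Continuous Time

The game is *monocyclic* if $a_{ii}=0$, $a_{i+1,i}>0$, and all other entries are negative. Let $B$ be the set of beliefs whose set of pure best responses is $\{i\}$ or $\{i-1,i\}$ for some $i$.

**Proposition 1** *Let $A$ be monocyclic, with a fully mixed equilibrium $x^*$ such that $x^*\cdot Ax^*<0$. Then $B$ is open, dense and of full measure in $S$, and contains a Shapley polygon $\Gamma$. From each point of $B$ there is a unique solution of (3). It converges to $\Gamma$, and the time averages of $x$ and $q$ converge to the TASP $\tilde x$. The equilibrium $x^*$ is unstable.*

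**Proof:** In the Appendix. ∎

## 5 Average Play in Discrete Time

The next result covers any play whose losses are small, whatever rule generates it.

**Proposition 2** *Under the assumptions of Proposition 1, let $x_0\in B$ and $\varepsilon>0$. There is $\eta>0$ such that every sequence (1) with $\gamma\le\eta$ and $\ell(q_t,x_t)\le\eta$ for all $t$ satisfies*
$$|w_t-\tilde x|,\ |\hat w_t-\tilde x|\ \le\ \varepsilon+\frac{4}{\gamma^2t}\qquad(t\ge1).$$

**Proof:** In the Appendix. ∎

Together with Lemma 1, this completes the main theorem.

**Corollary 1** *Under the assumptions of Proposition 1, let $x_0\in B$. If $q_t\in b(x_t)$, with ties broken in any way, then*
$$\lim_{\gamma\to0}\ \limsup_{t\to\infty}|w_t-\tilde x|=0 .$$
*If $q_t=p(x_t)$, the same holds as $\gamma\to0$ and $\beta\to\infty$ at any relative rates. Both statements also hold for $\hat w_t$.*

This is the form in which BHH state their Corollary 1. Their Propositions 4 and 5 are written as iterated limits, and those formulas follow wherever the inner limit in $t$ exists. We do not claim that it always does. The Remark ending the Appendix shows that it can fail to exist, both for best responses with mixing at ties and for the logit rule. In general, therefore, the formulas must be read as statements about all limit points.

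## 6 The Stochastic Model

This section is not needed for the main theorem. It recovers the conclusions on average play in Propositions 6 and 8 of BHH. They rely on theorems of Norman (1968) and Fort and Pagès (1999), which we replace by direct arguments.

**Proposition 3** *For any game and any $\beta,\gamma$, the stochastic model has a unique invariant distribution $\nu$. From every initial belief, the time averages of $q_t$, $p(x_t)$ and $x_t$ converge almost surely to $\bar p_{\beta,\gamma}=\int p\,d\nu$.*

**Proof:** In the Appendix. ∎

Call $A$ *positive definite* if $\xi\cdot A\xi>0$ for all $\xi\ne0$ with $\sum_i\xi_i=0$.

**Proposition 4** *Let $A$ be positive definite with a unique equilibrium $x^*$, which is fully mixed. Suppose that a Shapley polygon $\Gamma$, with TASP $\tilde x$, attracts every solution of (3) with $x(0)\neq x^*$. Then*
$$\lim_{\beta\to\infty}\ \limsup_{\gamma\to0}|\bar p_{\beta,\gamma}-\tilde x|=0 .$$

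**Proof:** In the Appendix. ∎

## 7 Conclusions

Each hypothesis of the main theorem has one job. Monocyclicity fixes the order of play and makes the recurrence for run lengths positive, so that all runs settle into the same proportions. The negative equilibrium payoff makes the runs grow, which keeps beliefs cycling. The passage to weighted fictitious play then uses only that the polygon lies inside an open set of orbits that approach it and share its time average.

## Appendix

**Proof of Proposition 1:** We have $N\ge3$, since otherwise $A$ has no negative entry. The set $B$ is open because a small change of belief creates no new best response. Its complement lies in the hyperplanes $(Ax)_i=(Ax)_j$, $i\ne j$. None of these contains $S$, as $i$ is the only best response to $e_{i-1}$. So $B$ is dense and has full measure.

*Step 1: the recurrence.* For a solution starting in $B$, put $s=e^t$, $y=sx$ and $u=Ay$. Then $dy/ds=q$ and $du/ds=Aq$.

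If the best responses are $\{i-1,i\}$, then for a short time only these are played, and $u_i-u_{i-1}$ has derivative $q_{i-1}a_{i,i-1}-q_ia_{i-1,i}>0$. So $i$ at once becomes the only best response. While it remains so, $u_i$ is constant, $u_{i+1}$ rises linearly, and all other coordinates fall. This continues until the best responses are exactly $\{i,i+1\}$.

Play therefore consists of uniquely determined runs, throughout which $\max_j u_j$ is constant. Number them consecutively so that run $n$ uses strategy $n$ modulo $N$, and let $\tau_n>0$ be its length in the variable $s$. The coordinate $u_{n+1}$ equals the maximum at the end of run $n+1-N$ and again at the end of run $n$. Its gain thus equals its losses: for all large $n$,

$$a_{n+1,n}\,\tau_n=\sum_{k=n-N+2}^{n-1}|a_{n+1,k}|\,\tau_k .\tag{4}$$

The coefficients are positive and have period $N$.

*Step 2: averaging.* Let $\tau,\tau'$ be positive sequences satisfying (4) for large $n$. Then $r_n=\tau'_n/\tau_n$ is a weighted average of the preceding $N-2$ ratios, with weights proportional to $|a_{n+1,k}|\tau_k$. By (4), $\tau_n/\tau_{n-1}$ is bounded away from zero, so every $\tau_k$ in the sum is $O(\tau_{n-1})$. Hence the weight on $r_{n-1}$ is at least some fixed $\kappa\in(0,1)$.

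Suppose that the $N-2$ ratios ending with $r_n$ lie in an interval $I$. Then so do all later ones, and by induction $r_{n+j}\in\kappa^jr_n+(1-\kappa^j)I$. The next $N$ ratios thus lie in $\kappa^Nr_n+(1-\kappa^N)I$, an interval of length $(1-\kappa^N)|I|$. So $r_n$ converges exponentially fast to a positive limit.

Apply this to the run lengths of one orbit and their shift $\tau'_n=\tau_{n+N}$. Then $\tau_{n+N}/\tau_n\to\rho>0$ exponentially fast, so the limits

$$\omega_n=\lim_{m\to\infty}\rho^{-m}\tau_{n+mN}\qquad(n\in\mathbb Z)$$

exist and are positive. They satisfy (4), and $\omega_{n+N}=\rho\,\omega_n$. A second application shows that, for every orbit in $B$, the ratio $\tau_n/\omega_n$ has a positive limit.

Moreover, $\rho>1$. Otherwise let $n\in\{1,\dots,N\}$ minimise $\omega_n/x^*_n$. Since $\rho\le1$, we have $\omega_k/x^*_k\ge\omega_n/x_n^*$ for all $k<n$, and (4) gives $(Ax^*)_{n+1}\ge0$. But $(Ax^*)_{n+1}=x^*\cdot Ax^*<0$. Hence $\sum\tau_n=\infty$, and the runs define the solution for all time.

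*Step 3: the polygon.* At the end of run $n$ we have $y=x(0)+\sum_{k\le n}\tau_ke_k$ and $s=1+\sum_{k\le n}\tau_k$. Define

$$\sigma_n=\sum_{k=-\infty}^n\omega_k,\qquad P_n=\frac1{\sigma_n}\sum_{k=-\infty}^n\omega_ke_k,\qquad T_n=\log\frac{\sigma_n}{\sigma_{n-1}}>0 .$$

Both $P_n$ and $T_n$ have period $N$. Since $\tau_n/\omega_n$ has a positive limit and $\sigma_n\to\infty$, run $n$ ends at the belief $P_n+o(1)$ and lasts $T_n+o(1)$ in the variable $t$. The orbit therefore converges to the closed path $\Gamma$ that moves from $P_{n-1}$ to $P_n$ in time $T_n$ under $\dot x=e_n-x$. By continuity $n$ is a best response along this edge, so $\Gamma$ is an orbit of (3).

Along $\Gamma$, the coordinate $u_j$ equals the constant maximum during a run of $j$. It falls during the next $N-2$ runs, and regains the maximum only at the end of the following one. So $j$ is a best response only on its own closed edge. Hence $\Gamma$ is a Shapley polygon contained in $B$.

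Because the durations converge, the average of $q$ along any orbit in $B$ tends to $(T_1,\dots,T_N)/\log\rho=\tilde x$. So does the average of $x$, as $\int_0^T(q-x)\,dt=x(T)-x(0)$. Finally, $x^*\notin B$, so $x^*\notin\Gamma$. Since $B$ is dense, $x^*$ is unstable. ∎

To compare discrete and continuous time, let $\mathcal X$ be the set of Lipschitz paths $x:[0,\infty)\to S$ with $q=x+\dot x\in S$ almost everywhere. Give it the topology of locally uniform convergence, and put $R_T(x)=\int_0^T\ell(q,x)\,dt$. A path solves (3) exactly when $R_T=0$ for all $T$.

**Lemma 2** *The space $\mathcal X$ is compact, and $\int_0^Tq\,dt$ and $R_T$ are continuous on it.*

**Proof:** The paths are $\sqrt2$-Lipschitz, so by Arzelà–Ascoli any sequence has a locally uniformly convergent subsequence $x^j\to x$. The integrals $\int_a^bq^j=x^j(b)-x^j(a)+\int_a^bx^j$ converge to $\int_a^bq$. Hence $q\in S$ almost everywhere, and the bounded functions $q^j$ converge weakly to $q$. As $Ax^j\to Ax$ uniformly on $[0,T]$, we get $R_T(x^j)\to R_T(x)$. ∎

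Every sequence (1) defines a path in $\mathcal X$: put $h=-\log\delta\ge\gamma$ and play $q_t$ during $[th,(t+1)h)$. Then $x(th)=x_t$. Since $\ell$ is Lipschitz,

$$R_T\le h\sum_{0\le t<T/h}\big(\ell(q_t,x_t)+C\gamma\big),\tag{5}$$

where $C$ depends only on $A$.

**Proof of Proposition 2:** Let $K\subset B$ be a compact neighbourhood, relative to $S$, of $\Gamma\cup\{x_0\}$. We claim that for small $\eta$, every sequence that starts in $K$ and satisfies the two bounds by $\eta$ has an index $m$ with

$$1\le m\le\gamma^{-2},\qquad x_m\in K,\qquad |w_m-\tilde x|\le\varepsilon .$$

If not, take counterexamples with $\eta\to0$. By Lemma 2 and (5), a subsequence of their paths converges to a solution of (3) starting in $K$. By Proposition 1 there is $T>0$ at which this solution is interior to $K$ and $|\frac1T\int_0^Tq-\tilde x|<\varepsilon$. Then $m=\lceil T/h\rceil$ works far along the subsequence, a contradiction.

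Since $x_m\in K$, the claim applies again from time $m$, and so on. Play splits into blocks of at most $\gamma^{-2}$ periods, each with average within $\varepsilon$ of $\tilde x$. At time $t$ at most one block is incomplete, so $|w_t-\tilde x|\le\varepsilon+2/(\gamma^2t)$. The bound for $\hat w_t$ follows from (2). ∎

The main theorem is now proved. The next two proofs concern Section 6.

**Proof of Proposition 3:** We use a comparison of likelihoods that goes back to Doeblin and Fortet (1937). Let $\Pr_x$ be the law of $(q_t)$ when $x_0=x$. After the same $t$ actions, beliefs started at $x$ and $x'$ differ by $\delta^t|x-x'|$. Each $\log p_i$ is Lipschitz and $\sum\delta^t<\infty$. So $\Pr_x\le C\Pr_{x'}$ on finite histories, and hence on all events, with $C$ independent of $x,x'$.

For continuous $f$ and real $a$, let $E$ be the event that the averages of $f(x_t)$ converge to a limit at most $a$. As a set of action sequences, $E$ is shift invariant and does not depend on the initial belief. Therefore

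$$\Pr\nolimits_x(E\mid q_0,\dots,q_{t-1})=\Pr\nolimits_{x_t}(E)\ge\Pr\nolimits_x(E)/C .$$

By Lévy's zero-one law, $\Pr_x(E)$ is 0 or 1, and by the comparison it is the same for all $x$.

An invariant distribution $\nu$ exists because $S$ is compact and the transitions are continuous. Started from $\nu$, the averages converge almost surely to a limit with mean $\int f\,d\nu$, by Birkhoff's theorem. By the previous paragraph they converge to that constant from every $x$. This also determines $\nu$ uniquely. Finally, invariance gives $\int x\,d\nu=\int p\,d\nu$, and (2) covers $q_t$. ∎

**Proof of Proposition 4:** *Step 1: solutions with $x(0)\ne x^*$ have average play $\tilde x$.* If $x=x^*-s(e_i-x^*)$ with $s>0$, positive definiteness gives $(e_i-x^*)\cdot Ax<0$. So no edge arrives at $x^*$, and $\Gamma$ contains no equilibrium. A solution lying in $\Gamma$ thus cannot rest at a vertex, and its velocity inside each edge is prescribed. It goes round $\Gamma$ with the period $T$ of the polygon.

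For a solution attracted to $\Gamma$, Lemma 2 shows that all limits of the shifts $x(s+\cdot)$ as $s\to\infty$ are solutions lying in $\Gamma$. Hence $\frac1T\int_s^{s+T}q\to\tilde x$, as required.

*Step 2: there is an open ball $D_0$ about $x^*$ such that, for every large $\beta$, $\nu(D_0)\to0$ as $\gamma\to0$.* Like BHH, we use the function $U(x)=\pi(p(x),x)-\pi(x,x)\ge0$ of Hofbauer (2000). As in Fort and Pagès (1999), the variance supplies the push where the drift vanishes.

Let $\Pi$ be the orthogonal projection on the tangent space of $S$, on which $\xi\cdot A\xi\ge c|\xi|^2$ for some $c>0$. Put $F=p(x)-x$. The first order condition $\Pi Ax+\lambda v'(p(x))=0$ gives

$$U'(x)\xi=F\cdot A\xi-d\cdot\xi,\qquad d=\lambda\big(v'(x)-v'(p(x))\big)=\Pi A(x-x^*)+\lambda v'(x).$$

Fix $r$ so that the closed ball of radius $2r$ about $x^*$ lies in $\operatorname{int}S$, and let $|x-x^*|\le r$. If $|F|\le r$, the first expression gives $|d|\le C\lambda|F|$. Otherwise the second gives $|d|\le C(|x-x^*|+\lambda)|F|$. So on a smaller closed ball $D$ about $x^*$, for all large $\beta$,

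$$U'(x)F\ge\tfrac c2|F|^2,\qquad |U'(x)|\le C|F|.\tag{6}$$

At a zero of $F$ in $D$, with $H=-v''(x)$,

$$U''(\xi,\xi)=\beta\,\Pi A\xi\cdot H^{-1}\Pi A\xi-2\,\xi\cdot A\xi+\lambda\,\xi\cdot H\xi .$$

This is positive definite for large $\beta$, because $|\Pi A\xi|\ge c|\xi|$ and $H$ is bounded on $D$.

By Lemma 1, $U(x)=\ell(x,x)-\lambda v(x)+o(1)$ uniformly, and $\ell(x,x)$ vanishes only at $x^*$. So there are $a>0$ and an open ball $D_0\subset D$ about $x^*$ such that, for all large $\beta$, we have $U\le a$ on $D_0$ and $U\ge2a$ outside the ball with half the radius of $D$.

Fix such a $\beta$, on which constants may now depend. Let $\Delta$ be the change in $U$ in one step from $x\in D$. By Taylor's formula,

$$\mathbb E\Delta=\gamma\,U'(x)F+\frac{\gamma^2}2\sum_ip_i(x)\,U''(e_i-x,e_i-x)+o(\gamma^2),$$

uniformly on $D$. The sum is continuous in $x$ and positive where $F=0$. Hence (6) and compactness give $\kappa>0$ such that, for small $\gamma$,

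$$\mathbb E\Delta\ge\kappa(\gamma|F|^2+\gamma^2),\qquad \mathbb E\Delta^2\le C(\gamma^2|F|^2+\gamma^4)\le C'\gamma\,\mathbb E\Delta .$$

Put $\theta=\gamma^{-1/2}$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, we obtain, for small $\gamma$,

$$\mathbb Ee^{-\theta\Delta}\le1-(\theta-C')\,\mathbb E\Delta\le1-\gamma^2 .$$

Let $f=e^{-\theta U}$, with $f=0$ on the boundary of $S$. Its expected change in one step is at most $-\gamma^2f$ on $D$, and at most $e^{-2\theta a}$ elsewhere. Under $\nu$ the expected change is zero. Thus $\nu(D_0)\le\gamma^{-2}e^{-\theta a}\to0$.

*Step 3: the limit.* If the proposition fails, Step 2 lets us choose $\beta_j\to\infty$ and $\gamma_j\to0$ with $\nu_j(D_0)\to0$ and $\bar p_{\beta_j,\gamma_j}\to z\ne\tilde x$. Start the $j$th process from $\nu_j$. By Lemma 2, the laws of the resulting paths have a weak limit point on $\mathcal X$.

Since $\mathbb E\,\ell(q_t,x_t)=\mathbb E\,\ell(p(x_t),x_t)$, Lemma 1 and (5) give $\mathbb ER_T=0$ in the limit. So the limiting path almost surely solves (3). It starts outside the open set $D_0$, and $\mathbb E\,\frac1T\int_0^Tq=z$ for every $T$ by stationarity. Letting $T\to\infty$, Step 1 and bounded convergence give $z=\tilde x$, a contradiction. ∎

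**Remark.** The upper limit in Corollary 1 cannot in general be replaced by a limit. Nothing above depends on this example.

Take $N=3$, $a_{i+1,i}=1$ and $a_{i-1,i}=-3/2$, with $k=\gamma/\delta$ small. Suppose that $i$ and $i+1$ are tied and the third strategy trails by $g\in[0.4,0.6]$. (At the vertices of $\Gamma$, $g=1/2$.) Play $\theta e_i+(1-\theta)e_{i+1}$ once, and then $e_{i+1}$ for $m-1$ periods. With $r=\delta^{-m}$, the lead of $i+2$ over $i+1$ is then $L$, and if $L=0$ the new gap is $g^+$, where

$$L=\frac{r-1-g-\frac72\theta k}{r},\qquad g^+=\frac{19(r-1)+2g}{14r}\in[0.4,0.6].\tag{7}$$

Call $m$ admissible if $L=0$ for some $\theta\in[0.01,0.99]$. Consecutive such values of $\theta$ are less than $0.46$ apart. So the least admissible $m$ has $\theta<0.47$, and the greatest has $\theta>0.53$. Under either choice, $m$ and $g^+$ are nondecreasing in $g$.

If the least $m$ is always chosen, monotonicity makes $m$ eventually constant, and average play tends to the barycentre. Suppose instead that the greatest $m$ is chosen for runs of strategy 1 and the least for the others. Then the lengths and weights converge to triples $(m_i)$ and $(\theta_i)$ with $\theta_1\ne\theta_2$, so by (7) the $m_i$ are not all equal. Strategy $i$ receives weight $m_i-\theta_i+\theta_{i+1}$ per round.

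For fixed $(m_i)$, (7) expresses $\theta_i$ as a rational function of $\delta$ over $\mathbb Q$, asymptotic to $\frac27\delta^{1-m_i}$ as $\delta\to0$. For transcendental $\delta$, some $\theta_i-\theta_{i+1}$ is therefore irrational, and the limiting average is not the barycentre. Only finitely many triples $(m_i)$ can occur. Alternating the two rules over sufficiently long stretches thus makes $w_t$ diverge.

Now take $x_0$ near the middle of edge $i$ of $\Gamma$. It reaches such a tie after exactly $n$ periods if $\delta^{-n}=1+(Ax_0)_i-(Ax_0)_{i+1}$. For almost every such $x_0$ these values of $\delta$ are transcendental, and they tend to one.

The logit rule can follow any of these divergent solutions. Fix one, with ties at times $t_n$, weights $\theta_n$ and gaps $g_n$. Take $\varepsilon$ small and then $\beta$ large, and vary $\delta$ by at most $\varepsilon^2$. Let $\theta'_n,g'_n$ be the weight and gap of the logit orbit at time $t_n$. As long as $|\theta_j'-\theta_j|\le\varepsilon$ for $j\le n$, that orbit is tied at the times $t_j$ and plays purely in between, up to errors $O(\varepsilon^2)$. Since $g^+$ is a contraction in $g$, (7) gives $g_n'=g_n+O(\varepsilon^2)$ uniformly in $n$. The lead at time $t_{n+1}$ is then $-\frac{7k}{2r}(\theta'_n-\theta_n)+O(\varepsilon^2)$.

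Consequently, a closed interval of $\delta$ on which $\theta_n'$ has range $[\theta_n-\varepsilon,\theta_n+\varepsilon]$ contains one with the same property for $n+1$. The induction starts because the lead at $t_1$ changes sign as $\delta$ varies. A common point of these nested intervals gives an orbit within $O(\varepsilon)$ of the divergent solution for all time, so its averages diverge too.

## References

Benaïm, M., Hofbauer, J., Hopkins, E. (2005). "Learning in games with unstable equilibria," working paper, July. Result numbers refer to this version. Revised version: *Journal of Economic Theory*, **144** (2009), 1694-1709.

Benaïm, M., Hofbauer, J., Sorin, S. (2005). "Stochastic approximations and differential inclusions," *SIAM Journal on Control and Optimization*, **44**, 328-348.

Biggar, O., Papadimitriou, C. (2026). "Computing stable limit cycles of learning in games," arXiv:2602.11315.

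Doeblin, W., Fortet, R. (1937). "Sur des chaînes à liaisons complètes," *Bulletin de la Société Mathématique de France*, **65**, 132-148.

Fort, J.-C., Pagès, G. (1999). "Asymptotic behavior of a Markovian stochastic algorithm with constant step," *SIAM Journal on Control and Optimization*, **37**, 1456-1482.

Gaunersdorfer, A., Hofbauer, J. (1995). "Fictitious play, Shapley polygons, and the replicator equation," *Games and Economic Behavior*, **11**, 279-303.

Hofbauer, J. (2000). "From Nash and Brown to Maynard Smith: equilibria, dynamics and ESS," *Selection*, **1**, 81-88.

Krishna, V., Sjöström, T. (1998). "On the convergence of fictitious play," *Mathematics of Operations Research*, **23**, 479-511.

Miller, W., Akin, E. (1999). "Invariant measures for set-valued dynamical systems," *Transactions of the American Mathematical Society*, **351**, 1203-1225.

Norman, M.F. (1968). "Some convergence theorems for stochastic learning models with distance diminishing operators," *Journal of Mathematical Psychology*, **5**, 61-101.

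Rosenmüller, J. (1971). "Über Periodizitätseigenschaften spieltheoretischer Lernprozesse," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, **17**, 259-308.

Roth, G., Sandholm, W.H. (2013). "Stochastic approximations with constant step size and differential inclusions," *SIAM Journal on Control and Optimization*, **51**, 525-555.

Shapley, L. (1964). "Some topics in two person games," in M. Dresher et al., eds., *Advances in Game Theory*. Princeton: Princeton University Press.
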